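# APPROXIMATING A SPACE CURVE FROM THE GRID CELLS THAT IT MEETS

Claude

*Autonomous unpublished manuscript*

> Pass a $C^2$ arc, with each coordinate strictly increasing at a positive rate, through a grid of cubes of side $n^{-1}$ in $\mathbb R^d$. Record only which cubes it meets. We ask how closely these cubes determine the arc, uniformly away from its ends, among curves with bounded second derivative. For a curved arc in the plane the error is never $o(n^{-1})$. We show that in three dimensions it is never $o(n^{-6/5})$, and we construct curved arcs that attain the order $n^{-6/5}$. In $d$ dimensions, for arcs whose projections on the coordinate planes all have nonzero curvature, the best exponent is exactly $(2^d-2)/(3\cdot2^{d-2}-1)$. For a randomly rotated arc with nonvanishing curvature and $d\ge3$ the exponent is $4(d-1)/(3d-2)$, and a series test gives the logarithmic factor. The uniform upper bounds persist under sub-Gaussian noise.

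*Key words and phrases.* Diophantine approximation, digital curve, grid, lower bound, uniform rate, voxel.

## 1. Introduction

Pass a smooth arc through a grid of cubes of side $n^{-1}$ in $\mathbb R^d$, and blacken every cube that it touches. The black cubes obviously locate the arc to within $O(n^{-1})$. Can they do better along its whole length?

When $d=2$ the data tell us, in essence, on which side of the arc each vertex lies. Let $L$ be positive and slowly varying, and put $\Lambda(x)=(\log x)/L(\log x)$. Hall and Raimondo (1997) showed that an $m\times m$ piece of the unit grid almost surely determines a random line to order $m^{-1}\Lambda(m)$ precisely when

$$\sum_{j=1}^\infty j^{-1}L(j)<\infty. \tag{1.1}$$

From this they obtained the rate $n^{-4/3}$, up to logarithms, at a random point of a curve with Lipschitz derivative. Hall and Raimondo (1998) treated the $L_1$ error. These rates cannot be made uniform. A curved planar arc has points of rational slope, and near them the error is of order $n^{-1}$.

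We determine how far this obstruction can be overcome when $d\ge3$. An arc in space has $\binom d2$ planar projections, and it is poorly determined only where at least $d-1$ of their slopes are nearly rational together. The tangent can avoid all exact coincidences of this kind. We show that it cannot avoid near coincidences by more than a definite margin, and we construct arcs that achieve that margin. Those arcs are better, by a power of $n$, than arcs placed at random. For arcs with curved projections, the exponents of $n^{-1}$ in the uniform error are as follows.

| $d$ | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|
| best arc | 1 | 6/5 | 14/11 | 30/23 | 4/3 |
| randomly rotated arc | 1 | 8/7 | 6/5 | 16/13 | 4/3 |

The use of planar projections to study digital lines in space goes back at least to Kim (1983); see also Klette and Rosenfeld (2004). We know of no earlier uniform bound of smaller order than $n^{-1}$ for curved arcs in this model.

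The closest arithmetic results concern unions of planar lattices. Bambah and Woods (1971) proved that a finite union misses convex sets of arbitrarily large area, and our lower bound is a quantitative, nonlinear relative of that fact. Adiceam, Solomon and Weiss (2022) and Shirandami (2023) gave upper bounds for the empty strips in random unions. Our upper bound for a rotated arc rests on the same kind of first moment count. The repeated square root in the proof of Theorem 2.1 resembles the greedy argument of Bambah and Chowla (1947), and the construction for Theorem 2.2 adapts the idea of Schmidt's (1966) game.

Section 2 gives the lower bound and the construction. Section 3 treats random position and noise. All proofs are in Section 4.

## 2. Approximating a fixed curve

**2.1. Model and measure of error.** The *cells* are closed cubes of side $n^{-1}$, with edges parallel to the axes, that form a regular grid in $\mathbb R^d$. The origin of the grid is arbitrary and may depend on $n$. A curve *blackens* the cells that it meets.

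Let $\mathcal F(M)$ be the class of maps $g=(g_1,\dots,g_d):[0,1]\to\mathbb R^d$ such that each $g_i'$ takes values in $[M^{-1},M]$ and is Lipschitz with constant $M$. By an *arc* we mean a $C^2$ map $g:[0,1]\to\mathbb R^d$ with every $g_i'>0$. Decreasing coordinates may be handled by reflection. Turning points have to be excluded, since near one of them a coordinate can be changed by order $n^{-1}$ without crossing a cell wall.

Given an arc $g$, fix any $M$ with $g\in\mathcal F(M/2)$. Let $\mathcal U_n$ be the set of $\tilde g\in\mathcal F(M)$ that blacken the same cells as $g$, and define

$$D_n(t)=\sup_{\tilde g\in\mathcal U_n}\operatorname{dist}\{g(t),\tilde g([0,1])\},\qquad D_n(J)=\sup_{t\in J}D_n(t).$$

Throughout, $J$ is a closed subinterval of $(0,1)$ of positive length. Any curve in $\mathcal F(M)$ that fits the data has error at most $D_n(J)$, and no method can distinguish among the members of $\mathcal U_n$.

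**2.2. Slopes and splits.** For $i<j$, the projection of $g$ on the $(x_i,x_j)$ plane has slope $u_{ij}=g_j'/g_i'$. We call the pair $(i,j)$ *curved* at $t$ if $u_{ij}'(t)\ne0$, that is, if $g_i''/g_i'\ne g_j''/g_j'$ at $t$.

A *split* is a partition of $\{1,\dots,d\}$ into nonempty sets $S$ and $S^c$. Its *crossing pairs* have one index in each set, and the split is *curved* at $t$ if all of them are. Put

$$\theta_k=1-2^{1-k},\qquad \alpha_k=\frac{2+2\theta_k}{2+\theta_k}=\frac{2^{k+1}-2}{3\cdot2^{k-1}-1}.$$

Then $\alpha_1=1$, $\alpha_2=6/5$ and $\alpha_k\uparrow4/3$.

**2.3. Main results.**

**THEOREM 2.1.** *Let $g$ be an arc in $\mathbb R^d$, $d\ge2$. If a split with $k$ crossing pairs is curved at an interior point of $J$, then*

$$\limsup_{n\to\infty}n^{\alpha_k}D_n(J)>0.$$

*In particular, this holds with $k=d-1$ if every pair is curved at that point.*

**THEOREM 2.2.** *Let $d\ge3$, and let $g$ be an arc for which every pair is curved at every point. Each $C^2$ neighborhood of $g$ contains an arc with the same property such that, for every $J$,*

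$$0<\liminf_{n\to\infty}n^{\alpha_{d-1}}D_n(J)\le\limsup_{n\to\infty}n^{\alpha_{d-1}}D_n(J)<\infty.$$

**REMARK 2.1.** Where $g$ has nonzero curvature, the numbers $g_i''/g_i'$ are not all equal. Hence some split is curved there, and it has $k\le d^2/4$. So in no dimension does a curved arc attain the rate $n^{-4/3}$ uniformly. When $d=3$ every split has $k=2$, and $6/5$ is the best exponent among all arcs that are not straight on $J$. For $d\ge4$ we do not determine the best exponent when straight projections are allowed. Nor do we claim that the arcs in Theorem 2.2 can be made infinitely differentiable.

**REMARK 2.2.** Suppose that the curvature is nonzero and all slopes are rational at an interior point of $J$. Then Lemma 4.2 gives $D_n(J)\asymp n^{-1}$. Thus the worst arcs, like the best, are dense among those considered in Theorem 2.2.

## 3. Random position and noise

**3.1. A curve thrown at random.** Let $g_0$ be a regular $C^2$ curve with nonvanishing curvature. Let $g$ be any translate of $Ug_0$, where the random rotation $U$ has a density with respect to Haar measure and is such that $g$ is an arc with probability 1. For $\nu=0,1$ put

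$$\varepsilon_\nu(n)=\{n^{-2(d-1)}\Lambda(n)\}^{2/(3d-3+\nu)}.$$

**THEOREM 3.1.** *With probability 1 the following statements hold.*

(a) *If $d\ge2$ then, for almost every $t$, $\limsup_n D_n(t)/\varepsilon_0(n)$ is finite if (1.1) holds and infinite otherwise.*

(b) *If $d\ge3$ then $\limsup_n D_n(J)/\varepsilon_1(n)$ is finite if (1.1) holds and infinite otherwise.*

**REMARK 3.1.** When $d=2$, the proof gives (a) for each fixed arc with nonvanishing curvature, and the competing curves that it produces leave every vertex color unchanged. Therefore the rate $n^{-4/3}\{\log n\,(\log\log n)^{1+\epsilon}\}^{2/3}$ in Section 3.2 of Hall and Raimondo (1997) cannot be improved to $\epsilon=0$.

**3.2. A line thrown at random.** Take the grid with vertices $\mathbb Z^d$ and the line $x_j=u_jx_1+v_j$, $2\le j\le d$, where $(u,v)$ has a density and each $u_j>0$. For integer $m$, observe the cells blackened by the segment $|x_1|\le m$. Let $D(m)$ be the supremum, over segments of the same form that blacken the same cells, of the greatest distance between points with equal first coordinate.

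**THEOREM 3.2.** *With probability 1, $\limsup_m m\Lambda(m)^{-1/(d-1)}D(m)$ is finite if (1.1) holds and infinite otherwise.*

**3.3. Noisy cells.** Suppose that $M$ is known and that the arc lies in the interior of a known cube. For each cell meeting that cube we observe $Y=I(\text{the cell is black})+\xi$. For each $n$ the errors $\xi$ are independent of one another and of $g$. They satisfy $Ee^{\lambda\xi}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$ and a fixed $\sigma$.

**THEOREM 3.3.** *There is an estimator $\hat g$ such that, under the respective hypotheses, the upper bounds for $D_n(J)$ in Theorems 2.2 and 3.1(b) hold with probability 1 for $\sup_{t\in J}\operatorname{dist}\{g(t),\hat g([0,1])\}$.*

## 4. Proofs

We write $c$ and $C$ for positive constants, which may depend on $g$, $M$ and $J$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. Dirichlet's theorem states that for real $u$ and $H\ge1$ there are coprime integers $p,q$ with $1\le q\le H$ and $|qu-p|\le1/H$.

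For real $m,Q\ge1$, call the pair $(i,j)$ *$(m,Q)$-resonant* at $t$ if there are integers $p,q$ with

$$1\le q\le Q,\qquad |qu_{ij}(t)-p|\le1/m. \tag{4.1}$$

The resonant pairs are the edges of the *resonance graph* on $\{1,\dots,d\}$. The first two lemmas reduce our problem to the study of this graph. In both we put $h=(nQ)^{-1/2}$, and the constants do not depend on $t$, $m$, $Q$ or $n$.

**LEMMA 4.1.** *If the $(m,Q)$-resonance graph at $t\in J$ is disconnected and $n\ge\max(n_0,m^2Q)$, then $D_n(t)\le Ch^2$.*

**PROOF.** Let $\tilde g\in\mathcal U_n$ and let $(i,j)$ be nonresonant. The projections of $g$ and $\tilde g$ are graphs of increasing functions $G$ and $\tilde G$, with $C$-Lipschitz derivatives, and they meet the same grid squares. Put $x_0=g_i(t)$ and $u=G'(x_0)$. For large $n_0$, both functions are defined on a fixed neighborhood of $x_0$.

A vertex $(a,b)$ near $(x_0,G(x_0))$ cannot satisfy $G(a)<b<\tilde G(a)$. Otherwise the graph of $G$ would meet a square contained in $\{x\ge a,\ y\le b\}$, a quadrant that the graph of $\tilde G$ avoids. The same holds with $G$ and $\tilde G$ interchanged.

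Apply Dirichlet's theorem with $H=m$. Nonresonance gives $Q<q\le m$. For any $v$, the numbers $v+lu$, $0\le l<q$, are within $1/q$ of the numbers $v+lp/q$, which are equally spaced modulo 1. They therefore meet, modulo 1, every closed interval of length $3/Q$.

Note that $m/n\le h$. It follows that for any fixed $K$, on each side of $x_0$ and within horizontal distance $h$ of it, there is a vertex whose height above the tangent line is between $Kh^2$ and $(K+3)h^2$. For large $K$ these two vertices lie strictly above $G$, and hence on or above $\tilde G$. Interpolating between them gives $\tilde G(x_0)\le G(x_0)+Ch^2$. Vertices below the tangent give the reverse bound, so $|\tilde G(x_0)-G(x_0)|\le Ch^2$.

Define $\tau_i$ by $\tilde g_i(\tau_i)=g_i(t)$. We have shown that $|\tau_i-\tau_j|\le Ch^2$ for each nonresonant pair. The complement of a disconnected graph is connected, so this holds for all pairs. Hence $|\tilde g(\tau_1)-g(t)|\le Ch^2$. $\square$

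**LEMMA 4.2.** *Let a split be curved at $t_0\in(0,1)$. There is a neighborhood $I$ of $t_0$ with the following property. If all crossing pairs are $(m,Q)$-resonant at $t\in I$ and $n_0\le n\le m^2Q$, then $D_n(\cdot)\ge ch^2$ on a subinterval of $[t-h,t+h]$ of length $ch$.*

**PROOF.** Choose $I$ and $n_0$ so that $|u_{ij}'|\ge c$ on $W=[t-h,t+h]$ for all crossing pairs. Let $w$ be a grid vertex. For a crossing pair, with $p,q$ as in (4.1), put

$$\Phi(x)=n\{q(x_j-w_j)-p(x_i-w_i)\},\qquad \phi=\Phi\circ g.$$

Then $\Phi(x)$ is an integer whenever $x$ lies on cell walls in both the $i$th and $j$th directions. Also $\phi'=nqg_i'(u_{ij}-p/q)$.

On $W$ we have $|\phi'|\le Cn(m^{-1}+Qh)\le C/h$, so $\phi(W)$ has bounded length. Moreover $W$ divides into at most two pieces on which $\phi$ is monotone. Within a piece, $\phi$ changes by at least $cnq\ell^2$ over any interval of length $\ell$. For $0<\eta<1$, the subset of $W$ on which $\|\phi\|\le\eta nqh^2$ is therefore a union of boundedly many intervals, each of length at most $C\eta^{1/2}h$. Fixing $\eta$ small, we find an interval $W'\subset W$ of length $ch$ on which

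$$\|\phi\|>\eta nqh^2\quad\text{for every crossing pair.} \tag{4.2}$$

Take a smooth function $\omega$, supported in $W'$ and equal to $\kappa h^2$ on its middle third, with $0\le\omega\le\kappa h^2$, $|\omega'|\le C\kappa h$ and $|\omega''|\le C\kappa$. For $0\le\lambda\le1$ define

$$g_i^\lambda(\tau)=g_i\{\tau+\lambda\omega(\tau)\}\quad(i\in S),\qquad g_i^\lambda=g_i\quad(i\notin S).$$

If the constant $\kappa$ is small, then $g^\lambda\in\mathcal F(M)$ and $|\Phi\circ g^\lambda-\phi|<\eta nqh^2$, since $|p|\le Cq$.

The cells blackened by $g^\lambda$ are determined by the order, including ties, in which its coordinates cross the walls. The crossing times vary continuously with $\lambda$, and they move only inside $W'$. Times belonging to the same side of the split keep their order, because those coordinates undergo a common change of parameter. Times belonging to opposite sides never coincide in $W'$, by (4.2). Hence $g^1\in\mathcal U_n$.

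Finally, let $|g^1(\tau')-g(\tau)|=\delta$. A coordinate outside $S$ gives $|\tau'-\tau|\le M\delta$, and one in $S$ gives $|\tau'+\omega(\tau')-\tau|\le M\delta$. Since $|\omega'|\le1$, we obtain $\omega(\tau)\le3M\delta$. This proves the claim on the middle third of $W'$. $\square$

**PROOF OF THEOREM 2.1.** Let $f_1,\dots,f_k$ be the slopes of the crossing pairs. Take an open interval $I\subset J$ as in Lemma 4.2, on which $c\le|f_j'|\le C$. Fix $t_1\in I$ with $f_1(t_1)=p_1/q_1$ rational. For large $N$ put $Q_1=q_1$ and $m_1=N$. We construct $t_l,m_l,Q_l$ for $l\le k$ such that

$$q_j\le Q_l,\qquad |q_jf_j(t_l)-p_j|\le C/m_l\qquad(j\le l). \tag{4.3}$$

Given stage $l$, write $A_l=m_l/Q_l$ and $H=Q_lA_l^{1/2}$. Dirichlet's theorem provides $q_{l+1}\le H$ and $p_{l+1}$ with $|q_{l+1}f_{l+1}(t_l)-p_{l+1}|\le1/H$. Set

$$Q_{l+1}=\max(Q_l,q_{l+1}),\qquad m_{l+1}=Q_{l+1}A_l^{1/2}.$$

Then $A_{l+1}=A_l^{1/2}$ and $m_{l+1}\le m_l$.

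If $q_{l+1}\le Q_l$, then $m_{l+1}=H$, and (4.3) holds at stage $l+1$ with $t_{l+1}=t_l$. Otherwise choose $t_{l+1}$ so that $f_{l+1}(t_{l+1})=p_{l+1}/q_{l+1}$. In this case

$$|t_{l+1}-t_l|\le C/(q_{l+1}H)=C/(Q_lm_{l+1}),$$

so each earlier $q_jf_j$ changes by at most $C/m_{l+1}$, and (4.3) again holds. As $N\to\infty$ we have $m_l\ge A_l\to\infty$, so all the points $t_l$ exist and lie in $I$.

Put $m=m_k/C$, $Q=Q_k$ and $\theta=\theta_k$. All crossing pairs are $(m,Q)$-resonant at $t_k$, and

$$m\le N,\qquad m/Q\asymp N^{1-\theta}. \tag{4.4}$$

Thus $m\to\infty$ and $Q\le Cm^\theta$. For $n=\lfloor m^2Q\rfloor$ it follows that $Q\le Cn^{\theta/(2+\theta)}$. Lemma 4.2 gives $D_n(J)\ge c/(nQ)\ge cn^{-\alpha_k}$. $\square$

**PROOF OF THEOREM 2.2.** Put $k=d-1$ and $\theta=\theta_k$, and fix $\beta$ with $\theta/(1+\theta)<\beta<1/2$.

*Step 1 (A family of perturbations).* Let $y_i=\log g_i'$. The derivatives $y_i'$ never coincide, so we may relabel the axes to make $y_1'<\dots<y_d'$. For a pair $e=(i,j)$ and $\rho>1$ put

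$$V_e=(y_j-y_i)/(\rho^j-\rho^i).$$

Then $V_e'>0$, and $\rho^jV_e'\to y_j'-y_i'$ uniformly as $\rho\to\infty$. We may therefore fix $\rho$ so large that

$$|V_e'-V_{e'}'|\ge c\quad\text{on }[0,1]\text{ whenever }e\ne e'. \tag{4.5}$$

For $f\in C^1[0,1]$ define the arc $g^*$ by $g^*(0)=g(0)$ and $(g_i^*)'=g_i'\exp(\rho^if)$. Its slopes satisfy $\log u_e^*=(\rho^j-\rho^i)(V_e+f)$. We consider only $f$ with

$$|f|\le1,\qquad |f'|\le\tfrac12\min_{e,t}V_e'(t). \tag{4.6}$$

Every pair is then curved everywhere, and the slopes lie in a fixed interval $[2/B,B/2]$.

Let $\mathcal A_e(H)$ be the set of numbers $\log(p/q)/(\rho^j-\rho^i)$ with $1\le q\le H$ and $1/B\le p/q\le B$. Distinct members of this set differ by at least $cH^{-2}$. We shall find $\eta>0$, $R>1$ and an $f$ of arbitrarily small $C^1$ norm such that

$$\max\big[\operatorname{dist}\{V_e(t)+f(t),\mathcal A_e(T^\beta)\},\ \operatorname{dist}\{V_{e'}(t)+f(t),\mathcal A_{e'}(T^{1/2})\}\big]>\eta/T \tag{4.7}$$

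for all $t$, all $e\ne e'$ and all sufficiently large powers $T$ of $R$.

*Step 2 (One scale).* Let $f$ satisfy (4.6) and let $T$ be large. We claim that there is a smooth function $\Delta$, with

$$0\le\Delta\le1/T,\qquad |\Delta'|\le CT^{2\beta-1},$$

such that $f+\Delta$ satisfies (4.7) at this $T$ with $2\eta$ in place of $\eta$. The constant $\eta\le1/2$, the other constants and the lower limit on $T$ are independent of $f$.

Write $\psi_e=V_e+f$, so that $c\le\psi_e'\le C$. For $a\in\mathcal A_e(T^\beta)$, call $\{t:|\psi_e(t)-a|\le2/T\}$ a *critical interval* if it is nonempty. Its length is at most $C/T$, and critical intervals with the same $e$ are at least $c_1T^{-2\beta}$ apart.

Let $P=\binom d2$. Link two critical intervals if their distance is less than $c_1T^{-2\beta}/(2P)$, and call the connected classes *clusters*. For large $T$ a cluster has at most $P$ members, since a connected family of $P+1$ would contain two with the same $e$ that are too close. The convex hulls of different clusters are at least $cT^{-2\beta}$ apart. So we may assign any value $z\in[0,1/T]$ to $\Delta$ on each hull, and interpolate smoothly within the stated bounds.

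The claim can fail at $t$ only if

$$|\psi_e(t)+\Delta(t)-a|\le2\eta/T,\qquad |\psi_{e'}(t)+\Delta(t)-a'|\le2\eta/T \tag{4.8}$$

for some $e\ne e'$, $a\in\mathcal A_e(T^\beta)$ and $a'\in\mathcal A_{e'}(T^{1/2})$. Then $t$ lies in the critical interval of $(e,a)$, and $\Delta(t)$ is the value $z$ for its cluster.

On that interval $\psi_{e'}$ varies by at most $C/T$, while the members of $\mathcal A_{e'}(T^{1/2})$ are at least $c/T$ apart. Hence each cluster involves only boundedly many quadruples $(e,a,e',a')$. For a given quadruple, (4.8) implies

$$|V_e(t)-V_{e'}(t)-(a-a')|\le4\eta/T.$$

By (4.5) this confines $t$ to an interval of length $C\eta/T$ that does not depend on $z$. The first inequality in (4.8) then confines $z$ to an interval of length $C\eta/T$. For small $\eta$ these intervals do not cover $[0,1/T]$, and the claim follows.

*Step 3 (All scales).* Put $R=1+1/\eta$. Start from $f=0$ and apply Step 2 successively with $T=R^s$, $s\ge s_0$. Since $\beta<1/2$, the corrections are summable in $C^1$, with total norm tending to 0 as $s_0\to\infty$. In particular (4.6) is maintained. The corrections made after scale $T$ total at most $T^{-1}\sum_{r\ge1}R^{-r}=\eta/T$. The limit $f$ therefore satisfies (4.7).

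*Step 4 (Completion).* We show that, for the resulting arc $g^*$ and all large $m$,

$$\text{if }k\text{ distinct pairs are }(m,Q)\text{-resonant at one point, then }Q>c_2m^\theta. \tag{4.9}$$

We may suppose that $Q\le m^\theta$. Label the pairs $e_1,\dots,e_k$ so that their denominators satisfy $q_1\le\dots\le q_k$. For $l<k$ and $j=l,l+1$, the value of $V_{e_j}+f$ at the point is within $C/(q_lm)$ of $\mathcal A_{e_j}(q_j)$.

Let $T$ be the largest power of $R$ with $\eta/T\ge C/(q_lm)$. Then $T\asymp q_lm$, and so $q_l\le CT^{\theta/(1+\theta)}\le T^\beta$ for large $m$. Now (4.7) forces $q_{l+1}>T^{1/2}$. This gives

$$m/q_{l+1}\le C(m/q_l)^{1/2}.$$

Iterating from $m/q_1\le m$ yields $m/q_k\le Cm^{1-\theta}$, which is (4.9).

A connected graph on $d$ vertices has at least $k$ edges. Choose $m$ and $Q=c_2m^\theta$ with $m^2Q=n$. By (4.9) the resonance graph is disconnected everywhere, and Lemma 4.1 gives $D_n(J)\le Cn^{-\alpha_k}$.

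For the lower bound, apply the proof of Theorem 2.1 to $g^*$ with $S=\{1\}$. Together, (4.4) and (4.9) imply $m\asymp N$ and $Q\asymp N^\theta$. Given $n$, take $N$ to be a sufficiently large constant multiple of $n^{1/(2+\theta)}$. Then $n\le m^2Q$, and Lemma 4.2 gives $D_n(J)\ge cn^{-\alpha_k}$. $\square$

The results of Section 3 require one further lemma. Resonance depends only on the tangent direction, so it is defined at any unit vector with positive coordinates. Let $\Gamma$ be either a point of the unit sphere, in which case we put $\nu=0$, or, when $d\ge3$, a compact regular $C^1$ curve on the sphere, in which case we put $\nu=1$.

**LEMMA 4.3.** *Let $m_s\ge Q_s\ge1$ be increasing sequences with $Q_{s+1}\ge2Q_s$, and put $\mu_s=(m_sQ_s)^\nu(Q_s/m_s)^{d-1}$. The following hold for almost every rotation $U$ that carries $\Gamma$ into the open positive orthant.*

(a) *If $\sum\mu_s<\infty$ then, for all large $s$, the $(m_s,Q_s)$-resonance graph is disconnected throughout $U\Gamma$.*

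(b) *If $\sum\mu_s=\infty$ then, for infinitely many $s$, there is a point of $U\Gamma$ at which all pairs $(1,j)$ are $(m_s,Q_s)$-resonant with denominators exceeding $Q_s/2$.*

**PROOF.** Put $k=d-1$, and let $U$ have the Haar distribution. Let $\mathcal K$ be the set of positive directions with all $u_{1j}\in[1/B,B]$. It suffices to consider, for each $B$, the open set $\Omega$ of rotations that carry $\Gamma$ into the interior of $\mathcal K$.

(a) In a bounded interval, the slopes satisfying (4.1) have measure $O(Q/m)$. The $k$ slopes along any spanning tree have bounded joint density on $\mathcal K$. Hence a uniform direction lies in $\mathcal K$ and has a connected resonance graph with probability $O\{(Q/m)^k\}$.

When $\nu=1$, take $O(mQ)$ points spaced $c/(mQ)$ apart along $\Gamma$. An $(m,Q)$-resonance anywhere implies an $(m/2,Q)$-resonance at the nearest of them. In both cases the probability of failure at stage $s$ is $O(\mu_s)$, and the Borel–Cantelli lemma applies.

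(b) Let $\mathcal B_s$ be the set of directions in $\mathcal K$ at which every $u_{1j}$ is a reduced fraction with denominator in $(Q_s/2,Q_s]$. These sets are disjoint. By the equidistribution of Farey fractions, $Q_s^{-2k}$ times counting measure on $\mathcal B_s$ converges weakly to a measure whose density on $\mathcal K$ is bounded above and below.

Put $h_s=c/(m_sQ_s)$ with $c$ small, and let $\Gamma_s$ be the $h_s$-neighborhood of $\Gamma$. Its measure is of order $h_s^{k-\nu}$. Define

$$F_s(U)=\#\{b\in\mathcal B_s:U^{-1}b\in\Gamma_s\}.$$

Then $EF_s\asymp\mu_s$. We must show that, almost everywhere on $\Omega$, $F_s>0$ infinitely often. When $\nu=1$ we may shorten $\Gamma$ so that the distance from any of its points increases at rate at least $1/2$ as one moves away along it.

Let $s\le s'$, and let $b\in\mathcal B_s$ and $b'\in\mathcal B_{s'}$ be at distance $\delta>0$. Condition on $U^{-1}b'=x'\in\Gamma_{s'}$. If $\nu=0$, the event $U^{-1}b\in\Gamma_s$ requires $\delta\le2h_s$. If $\nu=1$, then $U^{-1}b$ is uniform on the $(k-1)$-sphere at distance $\delta$ from $x'$. The intersection of that sphere with $\Gamma_s$ lies in two balls of radius $Ch_s$, so the event has conditional probability at most $C(h_s/\delta)^{k-1}$.

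The set $\{b\}\cup\mathcal B_{s'}$ is $cQ_{s'}^{-2}$-separated. So, for every $\delta$, at most $C\delta^kQ_{s'}^{2k}$ points $b'\ne b$ lie within $\delta$ of $b$. In both cases the conditional probability bounds therefore sum over $b'$ to at most $CQ_{s'}^{2k}h_s^{k-\nu}$. It follows that

$$E(F_sF_{s'})\le C\mu_s\mu_{s'}+C\mu_sI(s=s').$$

Consequently $Z_N=\sum_{s\le N}F_s\big/\sum_{s\le N}\mu_s$ is bounded in $L^2$. Let $Z$ be a weak subsequential limit.

Let $\chi\ge0$ be continuous with compact support in $\Omega$. Write $\bar\chi(x,b)$ for its average over the rotations that take $x$ to $b$. This is a continuous function, and its average over $b$ is $E\chi$. Equidistribution gives, for large $s$,

$$E(\chi F_s)=\int_{\Gamma_s}\sum_{b\in\mathcal B_s}\bar\chi(x,b)\,dx\ge c\mu_sE\chi,$$

where $dx$ is normalized surface measure and $c$ does not depend on $\chi$. Hence $Z\ge c$ almost everywhere on $\Omega$. On the set where only finitely many $F_s$ are positive, $Z_N\to0$ pointwise, and so $Z=0$ almost everywhere there. That set therefore has null intersection with $\Omega$. $\square$

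**PROOF OF THEOREM 3.1.** Take $\nu=0$ for (a) and $\nu=1$ for (b). Put

$$n_s=2^{8s},\qquad Q_s=\{n_s\varepsilon_\nu(n_s)\}^{-1},\qquad m_s=n_s\varepsilon_\nu(n_s)^{1/2}.$$

Then $m_s^2Q_s=n_s$ and $\mu_s=1/\Lambda(n_s)\asymp L(s)/s$. As a function of $n_s$, $Q_s$ is regularly varying with index at least $1/7$, and the hypotheses of Lemma 4.3 hold for large $s$. We apply that lemma to the unit tangent of $g_0$, either at a point $t$ or over an interval. In the first case Fubini's theorem shows that, for almost every $U$, the conclusion holds for almost every $t$.

If (1.1) holds, Lemmas 4.3(a) and 4.1 bound the error for $n_s\le n<n_{s+1}$ by $C/(nQ_s)=O\{\varepsilon_\nu(n)\}$.

If (1.1) fails, replace $L$ by $L^*(x)=L(x)/\sum_{j\le x}j^{-1}L(j)$. This function is slowly varying and is $o(L)$, and its series still diverges. The corresponding rates satisfy $\varepsilon_\nu^*/\varepsilon_\nu\to\infty$. Note also that at a given $t$ every pair is curved for almost every $U$, because $g_0'(t)$ and $g_0''(t)$ are linearly independent.

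For (b), fix $t_0$ interior to $J$, and apply Lemma 4.3(b) to a sequence of intervals shrinking to $t_0$. One of them lies in the neighborhood given by Lemma 4.2 for $S=\{1\}$. Therefore $D_{n_s}(J)\ge c\varepsilon_1^*(n_s)$ infinitely often.

For (a) we use a density argument in the manner of Cassels (1950). For almost every $t$, Lemmas 4.3(b) and 4.2 give infinitely many $s$ such that $D_{n_s}(\cdot)\ge c\varepsilon_0^*(n_s)$ on a fixed proportion of $[t-h,t+h]$, where $h=\varepsilon_0^*(n_s)^{1/2}$. Such a $t$ is not a density point of the set

$$\{\tau:D_n(\tau)\le K\varepsilon_0(n)\text{ for all }n\ge K\}.$$

This set is closed, since $D_n$ is continuous. By Lebesgue's density theorem it is null for every $K$, which proves (a).

When $d=2$, the map from $t$ to the tangent direction is a diffeomorphism. Lemma 4.3 then applies at almost every $t$ without any rotation, as stated in Remark 3.1. $\square$

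**PROOF OF THEOREM 3.2.** Use Lemma 4.3 with $\nu=0$, $m_s=4^s$ and $Q_s=m_s\Lambda(m_s)^{-1/(d-1)}$.

Suppose that (1.1) holds. Given $m$, take the largest $m_s\le cm$, with $c$ small. The slopes of any competing segment are within $O(1/m)$ of $u$. Repeat the proof of Lemma 4.1 at $x_1=\pm m/2$, using $m_s$ columns on each side and vertices at vertical distances between $1/Q_s$ and $4/Q_s$ from the line. No curvature terms arise, so the error at these two points is $O(1/Q_s)$. By linearity, $D(m)=O(1/Q_s)$.

If (1.1) fails, pass to $L^*$. For almost every $u$ there are infinitely many $s$ with $|q_ju_j-p_j|\le1/m_s$ and $Q_s/2<q_j\le Q_s$ for all $j$. Along this sequence, the set of $v$ with every $\|q_jv_j\|\ge1/4$ occupies a proportion tending to $2^{1-d}$ of any given cube. By the density theorem, almost every $v$ belongs to infinitely many of these sets.

For such $s$ we have $\|q_jx_j-p_jx_1\|\ge1/8$ on the segment $|x_1|\le m=\lfloor m_s/8\rfloor$. As in Lemma 4.2, replacing each $v_j$ by $v_j+cu_j/Q_s$ leaves the black cells unchanged. Thus $D(m)\ge c/Q_s$. $\square$

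**PROOF OF THEOREM 3.3.** Put $r=\lceil(\log n)^3\rceil$. A *tube* is the set of observed cells whose centers lie within $l/n$ of a segment joining the centers of two observed cells, where $l\le n$ is an integer. A *test set* is either a tube or a subset of a tube obtained as follows. Choose a coordinate plane and $r$ vertices in arithmetic progression in the projection of the known cube. Keep the cells whose projections lie in the closed upper left quadrant of at least one of these vertices; or do the same with lower right quadrants. There are at most $n^C$ test sets.

Let $\hat g$ be a member of $\mathcal F(M)$ whose number of black cells in every test set $\mathcal T$ is within $|\mathcal T|^{1/2}\log n$ of $\sum_{\mathcal T}Y$, if there is one, and arbitrary otherwise. By the sub-Gaussian tail bound and the Borel–Cantelli lemma, $g$ itself qualifies for all large $n$, with probability 1. Then

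$$\text{the counts for }g\text{ and }\hat g\text{ in each }\mathcal T\text{ differ by at most }2|\mathcal T|^{1/2}\log n. \tag{4.10}$$

In both applications of Lemma 4.1 that concern us, $m/Q$ exceeds a positive power of $n$. It therefore suffices to prove that lemma for $\hat g$ when $m/Q\ge r^2$.

Consider the two pieces of $g$ with parameters satisfying $3Mh\le|\tau-t|\le4Mh$. Since $h^2\le1/n$, each blackens at least $cnh$ cells of a tube containing $O(nh)$ cells. As $nh\ge m\ge r^2$, (4.10) shows that $\hat g$ meets both tubes. By interpolation it stays within $C/n$ of the tangent line between them. The cells that it blackens there lie in a tube $\mathcal T_0$ about the tangent with $l\le C$.

Take a nonresonant pair and one of the vertices found above the tangent in Lemma 4.1. Dirichlet's theorem gives $q'\le m/r$ with $|q'u-p'|\le r/m$. Starting from that vertex, take $r$ vertices in steps of $\pm(q',p')/n$, moving away from $x_0$. They remain within horizontal distance $2h$ of $x_0$, and their heights above the tangent vary by at most $r^2/(mn)\le h^2$. For large $K$ they all lie strictly above $G$.

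Their upper left quadrants cut from $\mathcal T_0$ a test set of $O(r)$ cells, none of which is blackened by $g$. If the projection of $\hat g$ passed strictly above all $r$ vertices, it would blacken at least $r$ of these cells, one in the column to the left of each vertex. This contradicts (4.10) for large $n$. So one of the vertices lies on or above the projection of $\hat g$. The same argument applies on both sides of $x_0$ and below the tangent, and the rest of the proof of Lemma 4.1 is unchanged. $\square$

## REFERENCES

ADICEAM, F., SOLOMON, Y. and WEISS, B. (2022). Cut-and-project quasicrystals, lattices and dense forests. *J. London Math. Soc.* **105** 1167–1199.

BAMBAH, R. P. and CHOWLA, S. (1947). On numbers which can be expressed as a sum of two squares. *Proc. Nat. Inst. Sci. India* **13** 101–103.

BAMBAH, R. P. and WOODS, A. C. (1971). On a problem of Danzer. *Pacific J. Math.* **37** 295–301.

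CASSELS, J. W. S. (1950). Some metrical theorems in Diophantine approximation. I. *Proc. Cambridge Philos. Soc.* **46** 209–218.

HALL, P. and RAIMONDO, M. (1997). Approximating a line thrown at random onto a grid. *Ann. Appl. Probab.* **7** 648–665.

HALL, P. and RAIMONDO, M. (1998). On global performance of approximations to smooth curves using gridded data. *Ann. Statist.* **26** 2206–2217.

KIM, C. E. (1983). Three-dimensional digital line segments. *IEEE Trans. Pattern Anal. Machine Intell.* **5** 231–234.

KLETTE, R. and ROSENFELD, A. (2004). *Digital Geometry.* Morgan Kaufmann, San Francisco.

SCHMIDT, W. M. (1966). On badly approximable numbers and certain games. *Trans. Amer. Math. Soc.* **123** 178–199.

SHIRANDAMI, V. (2023). Dense forests constructed from grids. arXiv:2303.14719.
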